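\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}

\title{Mixedness testing with local quantum memory:\\
Pauli measurements are near-optimal at high precision\\ or with small batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

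\begin{document}
\maketitle

\begin{abstract}
We consider testing whether an $n$-qubit state is maximally mixed or $\epsilon$-far from it in trace norm, when each qubit goes to a separate laboratory that can store its qubits from many copies and measure them jointly. For $\epsilon\le 2^{-n}$, we prove that $\Omega(10^{n/2}/(n^{5/2}\epsilon^2))$ copies are necessary, even with unlimited quantum memory and unlimited rounds of classical communication. For every $\epsilon$ below an absolute constant, we prove that $\Omega(10^{n/2}/(\sqrt t\,\epsilon^2))$ copies are necessary if they are measured in batches of at most $t\le(5/4)^n$. Hence Pauli measurements, which use no quantum memory, are optimal up to a $\poly(n)$ factor whenever $\epsilon\le2^{-n}$ or $t=\poly(n)$.
\end{abstract}

\section{Introduction}

The cost of checking a quantum device depends on which of its outputs can be brought together and measured jointly. Tomography illustrates this well. To learn an $n$-qubit state within trace distance $\epsilon$ one needs $\Theta(\frac{4^n}{\epsilon^2})$ copies with arbitrary measurements \cite{HHJ+16,OW16} and $\Theta(\frac{8^n}{\epsilon^2})$ copies with single-copy measurements \cite{CHL+23}. With single-qubit measurements the answer is $\frac{10^n}{\epsilon^2}$, up to a polynomial in $n$ \cite{Yu20t,ADLY25}.

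Identity testing asks for much less: one only has to tell equal states from states that are $\epsilon$-far \cite{MdW13}. Its basic case, in which one of the states is maximally mixed, is called mixedness testing. This is the quantum version of uniformity testing for distributions \cite{Pan08}.

With arbitrary measurements, both problems take $\Theta(\frac{2^n}{\epsilon^2})$ copies \cite{OW15,BOW19}. With single-copy measurements, mixedness testing takes $\Theta(\frac{8^{n/2}}{\epsilon^2})$ copies \cite{BCL20,CHLL22}; measurements on a limited number of copies are studied in \cite{WC26}. Yu \cite{Yu20} considered identity testing without any entangled measurement. He obtained the complexity $\poly(n)\cdot\frac{4^n}{\epsilon^2}$ for two-outcome Pauli measurements, and a lower bound $\Omega(\frac{3^n}{\epsilon^2})$ for Pauli measurements with $2^n$ outcomes. Recently, Acharya, Dharmavarapu, Liu and Yu \cite{ADLY26} showed that the latter measurements test mixedness with $\poly(n)\cdot\frac{10^{n/2}}{\epsilon^2}$ copies. They also proved this optimal, up to $\poly(n)$, among single-qubit measurements chosen adaptively from one copy to the next.

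The discussion in \cite{Yu20} identifies two obstacles to implementing optimal testers: they entangle different copies, and they entangle the different qubits of a copy. The results above describe what happens if we keep both abilities, only the second, or neither. The remaining possibility arises in a network. A source sends the $s$-th qubit of every copy to the $s$-th laboratory, each laboratory has a quantum computer, and the links between laboratories are classical. Local memory can be very useful here. By Bell measurements on two copies, the laboratories can perform a swap test, and so test purity with exponentially fewer copies than any single-copy scheme \cite{CCHL21}.

It is therefore natural to ask: can local quantum memory beat Pauli measurements for mixedness testing?

\subsection{Our results}

\begin{prob}\label{prob}
Copies of an unknown $n$-qubit state $\rho$ are shared by $n$ laboratories, laboratory $s$ holding qubit $s$ of every copy. Using local operations and classical communication (LOCC), they must answer ``Yes'' if
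\[
\rho=\frac{I}{2^n},
\]
and ``No'' if
\[
\Big\|\rho-\frac I{2^n}\Big\|_1>\epsilon,
\]
in each case with probability at least $\frac23$. What is the least number $N$ of copies for which this is possible?
\end{prob}

Throughout, $n$ is larger than an absolute constant, and all implicit constants are absolute. Our main theorem places no limit on memory or interaction.

\begin{thm}\label{thm:locc}
Let $0<\epsilon\le2^{-n}$. Every LOCC protocol for Problem~\ref{prob} uses
\[
N=\Omega\Big(\frac{10^{n/2}}{n^{5/2}\,\epsilon^2}\Big)
\]
copies. In this range of $\epsilon$, nonadaptive Pauli measurements are optimal among all LOCC protocols up to a $\poly(n)$ factor.
\end{thm}

The second theorem reaches constant $\epsilon$, provided that the copies are processed in batches and only classical information passes between batches. Within a batch it allows every measurement with positive partial transposes (PPT), a class that contains LOCC.

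\begin{thm}\label{thm:batch}
There is a constant $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $1\le t\le(5/4)^n$. Every mixedness tester that applies adaptively chosen PPT measurements to batches of at most $t$ copies uses
\[
N=\Omega\Big(\frac{10^{n/2}}{\sqrt t\,\epsilon^2}\Big)
\]
copies. For $t=\poly(n)$, nonadaptive Pauli measurements match this bound up to a $\poly(n)$ factor.
\end{thm}

Omitting $\poly(n)$ factors, the sample complexity of mixedness testing is now as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & one copy at a time & many copies jointly\\\hline
qubits measured jointly & $8^{n/2}/\epsilon^2$ \cite{BCL20,CHLL22} & $2^n/\epsilon^2$ \cite{OW15}\\
qubits kept apart & $10^{n/2}/\epsilon^2$ \cite{ADLY26} & $10^{n/2}/\epsilon^2$ if $\epsilon\le2^{-n}$ or $t=\poly(n)$
\end{tabular}
\end{center}
In particular, at high precision $n$ unbounded quantum computers joined by classical links need exponentially more copies than one device that measures $n$ qubits at a time. Both lower bounds also apply to identity testing of two unknown states, since the laboratories can prepare $I/2^n$ themselves. We do not claim that they are tight for that problem. We also do not determine the complexity of Problem~\ref{prob} with unlimited memory when $\epsilon>2^{-n}$.

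To our knowledge, the best lower bound previously available for Problem~\ref{prob} was the general bound $\Omega(2^n/\epsilon^2)$. The closest result is the lower bound of \cite{ADLY26}, which does not allow quantum memory. Bounds for unrestricted measurements on $t$ copies, as in \cite{WC26}, cannot exceed $\cO(8^{n/2}/\epsilon^2)$. Collective local measurements have been considered for estimation \cite{Mat10} and discrimination \cite{LWZ26}. The distributed models of \cite{ALL22,DSW26} are different, as each party there receives whole copies.

The main tool for Theorem~\ref{thm:locc} is an inequality of Efron--Stein type for communication protocols (Lemma~\ref{lem:protocol}). It lets us attach independent centered weights to the copies, which removes the cross terms that collective measurements create. It does not depend on the number of rounds.

Several ingredients come from earlier work. Our hard instances concentrate on Pauli operators of weight about $0.9n$, following \cite{ADLY25,ADLY26}. Analyses of classical protocols that split the transcript by speaker appear in \cite{HLPS19,GSTW23}. Revealing a few random variables to decorrelate the others is the pinning method \cite{Mon08,RT12}, used for quantum states in \cite{BH13}. Bounding a conditional variance by the error of a linear estimator follows \cite{EAM22}. The expansion in six single-qubit states is that of \cite{BCJ+99}. Lemma~\ref{lem:ppt} is a short argument in the style of the shadow inequalities \cite{Rai99}, and we do not claim it as new.

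\section{Preliminaries}

Let $d=2^n$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $|v|$ for the Euclidean norm of a vector. The Pauli matrices are $\vec\sigma=(\sigma_1,\sigma_2,\sigma_3)=(\sigma_X,\sigma_Y,\sigma_Z)$, and $\cP=\{I,\sigma_1,\sigma_2,\sigma_3\}^{\otimes n}$. The set of qubits on which $P\in\cP$ acts nontrivially is $\supp P$, and $w(P)$ is its size.

For $v\in\R^{\cP}$, let $v^\circ$ be $v$ with its identity coordinate replaced by $0$. For $\alpha\in\R^\cP$ with $\alpha_I=0$, put
\[
H_\alpha=\sum_P\alpha_PP,\qquad \rho_\alpha=\frac{I+H_\alpha}{d}.
\]
We use the weights $c_P=3^{w(P)}/10^n$ and the matrix $C=\mathrm{diag}(c_P)$. They satisfy
\[
\sum_Pc_P=1,\qquad \sum_Pc_P^2=0.28^n,\qquad\max_Pc_P=0.3^n .
\]

In an \emph{LOCC protocol}, the laboratories share no entanglement apart from the input, and they take turns in cyclic order for finitely many rounds. On its turn, a laboratory applies an instrument with finitely many outcomes to its $N$ qubits and its ancillas, and broadcasts the outcome. The instrument may depend on all earlier messages. Empty messages and broadcast coin flips give adaptive speaking orders and shared randomness. The answer is a function of the transcript $\Pi$. Each value $\pi$ of the transcript corresponds to a POVM element
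\begin{equation}\label{eq:product}
E^1_\pi\otimes\cdots\otimes E^n_\pi,
\end{equation}
where $E_\pi^s\ge0$ acts on the $N$ qubits of laboratory $s$.

For $S\subseteq[n]$, let $\Gamma_S$ transpose all qubits of the laboratories in $S$. An operator $E$ on one or more copies is \emph{PPT} if $E^{\Gamma_S}\ge0$ for every $S$. A \emph{$t$-batch protocol} repeatedly takes at most $t$ fresh copies, measures them with a finite POVM whose elements are PPT, and discards them. The batch size and the POVM may depend on earlier outcomes, and at most $N$ copies are used on every run. By \eqref{eq:product}, any LOCC measurement of a batch is allowed.

The following identities are checked directly.

\begin{observation}\label{obs}
Let $x$ be uniform on the six vectors $\pm3e_1,\pm3e_2,\pm3e_3\in\R^3$. The pure state $\phi(x)=\frac12(I+\frac13x\cdot\vec\sigma)$ satisfies $\E\,\phi(x)=I/2$ and $\E[x_k\phi(x)]=\sigma_k/2$. For independent such vectors $x^1,\dots,x^n$, let $X=\bigotimes_s(1,x^s)\in\R^\cP$. Then
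\[
\E\Big[X_P\bigotimes_s\phi(x^s)\Big]=\frac Pd,\qquad \ip X{CX}=2.8^n,\qquad |CX|^2=0.82^n .
\]
\end{observation}

We also need two known bounds for Hermitian $d\times d$ random matrices.

\begin{fact}[Matrix Bernstein inequality \cite{Tro12}]\label{fact:bern}
If $Z_i$ are independent and centered, $\|Z_i\|\le R$ and $\|\sum_i\E Z_i^2\|\le v$, then
\[
\Pr\Big[\Big\|\sum_iZ_i\Big\|\ge u\Big]\le2d\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big).
\]
\end{fact}

\begin{fact}[\cite{BBvH23}]\label{fact:free}
Let $G=\sum_kg_kA_k$, where the $g_k$ are independent standard Gaussians and the $A_k$ are orthogonal in the Hilbert--Schmidt inner product. If $\|\sum_kA_k^2\|\le1$ and $\max_k\|A_k\|_2\le v$, then $\E\|G\|\le2+\cO(v^{1/2}(\log d)^{3/4})$.
\end{fact}

\section{Mixedness Testing with Local Memory}

We first recall the upper bound. We then reduce both lower bounds to an estimate for a second derivative of the acceptance probability, and prove that estimate in each model.

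\subsection{Upper bound}

By \cite[Theorem 1.1]{ADLY26}, mixedness can be tested with $\poly(n)\cdot10^{n/2}/\epsilon^2$ copies by measuring each qubit in the eigenbasis of a Pauli matrix, with the bases drawn at random in advance. This is both an LOCC protocol and a $1$-batch protocol. So only the lower bounds in Theorems~\ref{thm:locc} and~\ref{thm:batch} remain to be proved.

\subsection{Lower bound: reduction to a second derivative}

The \emph{acceptance function} of a protocol is $f(\alpha)=\tr(E_{\rm Yes}\,\rho_\alpha^{\otimes N})$, where $E_{\rm Yes}$ is the POVM element of the answer ``Yes''. It is a polynomial in $\alpha$. Define
\[
\cL=\sum_{P\ne I}c_P\frac{\partial^2}{\partial\alpha_P^2}.
\]
Let $\beta(u)$, $u\ge0$, have coordinates $\beta_P(u)=\sqrt{c_P}\,B_P(u)$ for $P\neq I$, where the $B_P$ are independent standard Brownian motions. Its generator is $\frac12\cL$.

When $\rho_{2\alpha}$ is a state, consider the channel
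\[
\cN_\alpha(\xi)=\tfrac12\xi+\tfrac12\tr(\xi)\,\rho_{2\alpha}.
\]
Let $f_\alpha$ be the acceptance function obtained by applying $\cN_\alpha$ to every copy before running the protocol. Since $\cN_\alpha(\rho_\theta)=\rho_{\alpha+\theta/2}$,
\begin{equation}\label{eq:shift}
\cL f_\alpha(0)=\tfrac14\,\cL f(\alpha).
\end{equation}

\begin{lem}\label{lem:reduction}
Let $\nu$ be a norm such that $\rho_{2\alpha}$ is a state whenever $\nu(\alpha)\le\frac12$. Put $T=256\epsilon^2$ and suppose that
\[
\Pr\Big[\max_{u\le T}\nu(\beta(u))\ge\tfrac12\Big]\le\tfrac1{20}.
\]
If $f$ is the acceptance function of a mixedness tester, then there is an $\alpha$ with $\nu(\alpha)\le\frac12$ and
\[
|\cL f_\alpha(0)|\ge\frac1{2560\,\epsilon^2}.
\]
\end{lem}

\begin{proof}
Write $H_{\beta(T)}=16\epsilon G$, where
\begin{equation}\label{eq:G}
G=\sum_{P\ne I}\sqrt{c_P}\,g_PP
\end{equation}
and the $g_P$ are independent standard Gaussians. The variable $\tr G^2/d=\sum_{P\neq I} c_Pg_P^2$ has mean $1-10^{-n}$ and variance at most $2\cdot0.28^n$. So it is at least $\frac12$ with probability at least $0.95$. Wick's formula gives $\E\tr G^4/d\le3$, so $\tr G^4/d\le30$ with probability at least $0.9$. On both events, H\"older's inequality gives
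\[
\frac{\|G\|_1}d\ge\frac{(\tr G^2/d)^{3/2}}{(\tr G^4/d)^{1/2}}\ge\frac1{\sqrt{240}}>\frac1{16}.
\]

Let $\tau$ be the smaller of $T$ and the first time that $\nu(\beta(u))=\frac12$. Then $\rho_{\beta(\tau)}$ is always a state, and it is $\epsilon$-far from $I/d$ with probability at least $0.8$. Hence $\E f(\beta(\tau))\le\frac{0.8}3+0.2=\frac7{15}$, while $f(0)\ge\frac23$. By Dynkin's formula,
\[
\frac15\le\Big|\frac12\,\E\int_0^\tau\cL f(\beta(u))\,du\Big|\le128\epsilon^2\max_{\nu(\alpha)\le1/2}|\cL f(\alpha)| .
\]
Now use \eqref{eq:shift}.
\end{proof}

\subsection{Lower bound with unlimited memory}

\begin{prop}\label{prop:locc}
If $N\ge12.5^n$, the acceptance function of every LOCC protocol on $N$ copies satisfies
\[
|\cL f(0)|=\cO\big(n^{5/2}\,N\,10^{-n/2}\big).
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:locc}, assuming Proposition~\ref{prop:locc}]
Let $\nu(\alpha)=\max_X|\ip\alpha X|$, the maximum being over the $6^n$ values of $X$ in Observation~\ref{obs}. If $\nu(\alpha)\le\frac12$, then
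\[
\rho_{2\alpha}=\E\Big[(1+2\ip\alpha X)\bigotimes_s\phi(x^s)\Big]
\]
is a mixture of product states. Thus $\cN_\alpha$ can be implemented with shared randomness, and $f_\alpha$ is the acceptance function of an LOCC protocol.

For each $X$, the process $\ip{\beta(u)}X$ is a Brownian motion with variance at most $2.8^nu$. Since $T\le256\cdot4^{-n}$,
\[
\Pr\Big[\max_{u\le T}\nu(\beta(u))\ge\tfrac12\Big]\le2\cdot6^n\exp\Big(-\frac1{8T\cdot2.8^n}\Big)\le\frac1{20}
\]
for large $n$. Add unused copies so that the protocol has $N'=\max\{N,\lceil12.5^n\rceil\}$ copies. Lemma~\ref{lem:reduction} and Proposition~\ref{prop:locc} give
\[
N'=\Omega\Big(\frac{10^{n/2}}{n^{5/2}\epsilon^2}\Big).
\]
As $\epsilon^{-2}\ge4^n$ and $4\sqrt{10}>12.6$, this bound exceeds $\lceil12.5^n\rceil$ for large $n$. Therefore $N'=N$.
\end{proof}

The proof of the proposition rests on a statement about classical protocols. Suppose that $n$ players have independent inputs $x^1,\dots,x^n$ and speak in a fixed order. Each message is drawn from a distribution determined by the earlier messages and the speaker's input. An observer sees the transcript $\Pi$ together with $z=(z^1,\dots,z^n)$, where $z^s$ is produced from $x^s$ with fresh randomness that the players do not see. All variables take finitely many values, and $x^{-s}$ denotes the inputs other than $x^s$.

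\begin{lem}\label{lem:protocol}
Let $\Phi$ be a function of the inputs with values in a Euclidean space. For each $s$, let $\Phi^s$ be any function of $(z,x^{-s})$ with values in the same space. Then
\[
\E\big|\E[\Phi\mid\Pi,z]\big|^2\le\E\big|\E[\Phi\mid z]\big|^2+\sum_{s=1}^n\E\big|\E[\Phi-\Phi^s\mid\Pi,z]\big|^2 .
\]
\end{lem}

\begin{proof}
Let $\cF_\ell$ be generated by $z$ and the first $\ell$ messages, and put $\Delta_\ell=\E[\Phi\mid\cF_\ell]-\E[\Phi\mid\cF_{\ell-1}]$. Let $D_s$ be the sum of $\Delta_\ell$ over the turns of player $s$. Martingale differences are orthogonal, so
\[
\E\big|\E[\Phi\mid\Pi,z]\big|^2=\E\big|\E[\Phi\mid z]\big|^2+\sum_s\E|D_s|^2,\qquad \E|D_s|^2=\E\ip\Phi{D_s}.
\]
Given the inputs, the probability of $z$ and of a partial transcript is a product with one factor for each player. Hence the inputs remain independent given $\cF_{\ell-1}$. If player $s$ sends message $\ell$, that message is therefore independent of $x^{-s}$ given $\cF_{\ell-1}$, and $\E[\Delta_\ell\mid\cF_{\ell-1},x^{-s}]=0$. It follows that $\E\ip{\Phi^s}{D_s}=0$, and so
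\[
\E|D_s|^2=\E\big\langle\E[\Phi-\Phi^s\mid\Pi,z],\,D_s\big\rangle .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:locc}]
Indices $i,j\in[N]$ refer to copies, and $r,s\in[n]$ to laboratories. Put $V=N^210^{-n}\ge1$.

Draw independent vectors $x_i^s$ as in Observation~\ref{obs}, and run the protocol on $\bigotimes_{i,s}\phi(x_i^s)$. Given these vectors and the messages so far, the laboratories hold a product state, whose $s$-th factor depends only on $x^s=(x_i^s)_i$ and the messages. So we have a classical protocol with inputs $x^1,\dots,x^n$. Define
\[
X_i=\bigotimes_s(1,x_i^s),\qquad K_{ij}=\ip{X_i}{CX_j^\circ}=\prod_s\frac{1+3x_i^s\cdot x_j^s}{10}-10^{-n},\qquad\Phi=\sum_{i\ne j}K_{ij}.
\]
The second derivative of $\rho_\alpha^{\otimes N}$ in $\alpha_P$ at $0$ is $d^{-N}\sum_{i\ne j}P_iP_j$, where $P_i$ is $P$ acting on copy $i$. Observation~\ref{obs} gives
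\begin{equation}\label{eq:Lf}
\cL f(0)=\E[\mathbf 1_{\rm Yes}\,\Phi].
\end{equation}

We reveal each $x_i^s$ to the observer with probability $p\in[\frac1{2n},\frac1n]$, to be chosen in Step~3. That is, $z_i^s=b_i^sx_i^s$, where the $b_i^s$ are independent Bernoulli$(p)$ variables, independent of $(x,\Pi)$. Note that $z$ determines $b$. The variables
\[
\eta_i^s=b_i^s/p-1
\]
are independent and centered, with variance at most $2n$. For $J\subseteq[n]$, let $\cG_J$ be generated by $\Pi$, by $x^s$ for $s\in J$, and by $z^s$ for $s\notin J$. We will use repeatedly that, for $s\notin J$,
\begin{equation}\label{eq:indep}
b^s\text{ is independent of }(x,\cG_{J\cup\{s\}}),\quad\text{and}\quad(\cG_{J\cup\{s\}},b^s)\text{ determines }\cG_J .
\end{equation}
By \eqref{eq:Lf}, it suffices to prove
\begin{equation}\label{eq:goal}
\E\big|\E[\Phi\mid\cG_\emptyset]\big|^2=\cO(n^5V).
\end{equation}

\medskip\noindent\emph{Step 1: attaching independent weights to the copies.}
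Apply Lemma~\ref{lem:protocol} with $\Phi^r=p^{-2}\sum_{i\ne j}b_i^rb_j^rK_{ij}$, which is a function of $(z^r,x^{-r})$.

The vectors $\E[X_i^\circ\mid z]$ are independent and centered. Their coordinates are uncorrelated, and coordinate $P\ne I$ has variance $(3p)^{w(P)}$. Hence
\[
\E\big|\E[\Phi\mid z]\big|^2\le2N^2\sum_Pc_P^2(3p)^{2w(P)}=2N^2\Big(\frac{1+243p^2}{100}\Big)^n=\cO(V).
\]
Next, fix $r$ and put $\cG=\cG_{\{r\}}$ and $k_{ij}=\E[K_{ij}\mid\cG]$. By \eqref{eq:indep},
\[
\E[\Phi^r-\Phi\mid\cG,b^r]=2\sum_i\eta_i^r\sum_{j\ne i}k_{ij}+2\sum_{i<j}\eta_i^r\eta_j^rk_{ij}.
\]
The variables $\eta_i^r$ and $\eta_i^r\eta_j^r$ for $i<j$ are orthogonal, and they are independent of $\cG$. With Jensen's inequality, this gives
\[
\E\big|\E[\Phi-\Phi^r\mid\cG_\emptyset]\big|^2\le8n\sum_i\E\Big(\sum_{j\ne i}k_{ij}\Big)^2+8n^2\sum_{i\ne j}\E k_{ij}^2 .
\]
So \eqref{eq:goal} follows once we show, for every $r$, that
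\begin{equation}\label{eq:two}
\sum_{i\ne j}\E k_{ij}^2=\cO(V)\qquad\text{and}\qquad\sum_i\E\Big(\sum_{j\ne i}k_{ij}\Big)^2=\cO(n^3V).
\end{equation}
The original variables $b^r$ play no further role. From now on we set $b_i^r=1$ and $z^r=x^r$, so that $\cG$ is generated by $(\Pi,z)$.

\medskip\noindent\emph{Step 2: the quantum constraint.}
By \eqref{eq:product}, the inputs $x^1,\dots,x^n$ are independent given $\cG$, and the conditional law of $x^s$ depends only on $(\Pi,z^s)$. Define
\[
a_i^s=\E[x_i^s\mid\cG],\qquad y_{ij}^s=\frac{1+3\,\E[x_i^s\cdot x_j^s\mid\cG]}{10},\qquad\gamma_{ij}^s=\frac{1+3a_i^s\cdot a_j^s}{10},\qquad\delta_{ij}^s=y_{ij}^s-\gamma_{ij}^s ,
\]
and $A_i=\E[X_i\mid\cG]=\bigotimes_s(1,a_i^s)$. Then $\delta^r_{ij}=0$, and
\begin{equation}\label{eq:k}
k_{ij}=\prod_sy_{ij}^s-10^{-n},\qquad\ip{A_i}{CA_j^\circ}=\prod_s\gamma_{ij}^s-10^{-n}.
\end{equation}

The conditional law of the unrevealed vectors of laboratory $s$ is proportional to
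\[
\tr\Big[\omega\bigotimes_{i:\,b_i^s=0}\phi(x_i^s)\Big],
\]
where $\omega$ is the density matrix obtained by contracting $E^s_\Pi$ with the revealed pure states and normalizing. By Observation~\ref{obs}, an unrevealed $a_i^s$ is the Bloch vector of qubit $i$ in $\omega$, so $|a_i^s|\le1$. For distinct unrevealed $i,j$, the number $\E[x_i^s\cdot x_j^s\mid\cG]$ is the expectation of $\sum_k\sigma_k\otimes\sigma_k$ on these two qubits of $\omega$, so it lies in $[-3,1]$. When a vector is revealed, we use only $|x_i^s|=3$. Thus, for $i\ne j$,
\begin{equation}\label{eq:point}
\max\{(y_{ij}^s)^2,(\gamma_{ij}^s)^2\}\le0.64\,(1+12b_i^s)(1+12b_j^s).
\end{equation}
Similarly,
\[
|CA_i|^2=\prod_s\frac{1+9|a_i^s|^2}{100}\le10^{-n}\prod_s(1+8b_i^s).
\]
The same argument applies if a second laboratory is fully revealed. Since $p\le1/n$,
\begin{equation}\label{eq:bloch}
\E\big|\E[CX_i\mid\cG_J]\big|^2=\cO(10^{-n})\qquad\text{whenever }|J|\le2 .
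\end{equation}

\medskip\noindent\emph{Step 3: choosing $p$.}
We show that one value of $p\in[\frac1{2n},\frac1n]$ gives, for all $r$,
\begin{equation}\label{eq:pin}
\sum_s\sum_{i\ne j}\E(\delta_{ij}^s)^2\le18n^2N .
\end{equation}
For a laboratory $s$ and a fixed set $B\subseteq[N]$, let $a_j(B)=\E[x_j^s\mid\Pi,x_B^s]$ and $h_s(B)=\sum_j\E|a_j(B)|^2$. The function $h_s$ is nondecreasing, with values in $[0,9N]$. When $B$ is the revealed set,
\[
\delta_{ij}^s=\tfrac3{10}\,\E\big[x_i^s\cdot\big(a_j(B\cup\{i\})-a_j(B)\big)\bigm|\Pi,x_B^s\big].
\]
By Cauchy--Schwarz and orthogonality of martingale differences,
\[
\sum_j\E\big[(\delta_{ij}^s)^2\bigm| B\big]\le h_s(B\cup\{i\})-h_s(B)\le h_s(B\cup\{i\})-h_s(B\setminus\{i\}).
\]
Let $B$ contain each index independently with probability $p$. Summing the right side over $i$ and averaging over $B$ gives $\frac{d}{dp}\E h_s(B)$. The polynomial $\sum_{s=1}^n\E h_s(B)$ in $p$ does not depend on $r$, and it takes values in $[0,9nN]$. So its derivative is at most $18n^2N$ somewhere in $[\frac1{2n},\frac1n]$. We fix such a $p$.

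\medskip\noindent\emph{Step 4: the vectors $A_i$ are spread out.}
We construct a random variable $\Lambda$ such that
\begin{equation}\label{eq:frame}
\sum_i\ip{A_i}v^2\le\Lambda|v|^2\qquad\text{for all }v\in\R^\cP,
\end{equation}
and such that every random variable $Z$ with $0\le Z\le N^2$ satisfies
\begin{equation}\label{eq:LZ}
\E[\Lambda Z]\le\cO(N)\,\E Z+\cO(1).
\end{equation}
Put
\[
\chi_i=\bigotimes_s\frac{I+a_i^s\cdot\vec\sigma}2,\qquad\Omega_i=\bigotimes_s\big((1+8b_i^s)I+x_i^s\cdot\vec\sigma\big),\qquad\Lambda=\E\Big[\,\Big\|\sum_i\Omega_i\Big\|\Bigm|\cG\Big].
\]
An unrevealed factor of $\chi_i$ is a state. A revealed factor has eigenvalues $2$ and $-1$, and its trace norm times its absolute value equals $\frac12(9I+x_i^s\cdot\vec\sigma)$. Therefore $\|\chi_i\|_1\,|\chi_i|=\E[\Omega_i\mid\cG]/d$, where $|\chi_i|=(\chi_i^2)^{1/2}$. For $Q=\sum_Pv_PP$, Cauchy--Schwarz in an eigenbasis of $\chi_i$ gives
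\[
\ip{A_i}v^2=(\tr Q\chi_i)^2\le\|\chi_i\|_1\tr\big(Q^2|\chi_i|\big).
\]
Summing over $i$ and using $\tr Q^2=d|v|^2$ proves \eqref{eq:frame}.

Without conditioning, the $\Omega_i$ are independent and satisfy
\[
\|\Omega_i\|\le12^n,\qquad \E\,\Omega_i^2=90(10+80p)^{n-1}I,\qquad \E\,\Omega_i=\mu I,\quad\mu=9(1+8p)^{n-1}=\cO(1).
\]
Since $N\ge12.5^n$, we have $d\le12^n\le N^{0.99}$. By Fact~\ref{fact:bern}, $\|\sum_i\Omega_i\|$ exceeds $(\mu+1)N$ with probability at most $2N\exp(-cN^{0.01})$, for an absolute constant $c>0$. It never exceeds $N^2$. Jensen's inequality now gives $\E(\Lambda-(\mu+1)N)_+=\cO(N^{-2})$, which implies \eqref{eq:LZ}.

Observation~\ref{obs} shows that $|CA_j|\le1$. So \eqref{eq:bloch} and \eqref{eq:LZ} give
\begin{equation}\label{eq:LA}
\E\Big[\Lambda\sum_j|CA_j|^2\Big]=\cO(V).
\end{equation}

\medskip\noindent\emph{Step 5: the first bound in \eqref{eq:two}.}
We prove slightly more. For $S'\subseteq S\subseteq[n]$ with $|S|\ge n-1$,
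\begin{equation}\label{eq:hybrid}
\sum_{i\ne j}\E\Big(\prod_{s\in S'}y_{ij}^s\prod_{s\in S\setminus S'}\gamma_{ij}^s\Big)^2=\cO(V).
\end{equation}
If $S'=\emptyset$, the product equals $10^{n-|S|}\ip{A_i}{v_j}$, where $v_j$ retains the coordinates of $CA_j$ with $\supp P\subseteq S$. In this case \eqref{eq:hybrid} follows from \eqref{eq:frame} and \eqref{eq:LA}.

In general, replace the factors $y^s_{ij}$ by $\gamma^s_{ij}$ one at a time. The replacement at $s$ changes the product by $\delta_{ij}^s$ times a product of at least $n-2$ factors from other laboratories. Bound those factors by \eqref{eq:point}. The resulting bound involves only the variables $b^{s'}$ with $s'\neq s$, which are independent of $\delta_{ij}^s$. So this change has second moment $\cO(0.64^n)\,\E(\delta_{ij}^s)^2$. By Cauchy--Schwarz over $s$ and \eqref{eq:pin}, the second moments of the total changes sum to $\cO(n^3N\,0.64^n)$. This is $\cO(V)$ because $N\ge12.5^n$, and \eqref{eq:hybrid} follows.

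The case $S'=S=[n]$, together with \eqref{eq:k}, gives the first bound in \eqref{eq:two}.

\medskip\noindent\emph{Step 6: the sum of the conditional means.}
Let $m=\sum_jCA_j^\circ$. We claim that
\begin{equation}\label{eq:m}
\E|m|^2=\cO(n^2N10^{-n}).
\end{equation}
We have $m=\E[\Psi\mid\cG]$ for $\Psi=\sum_jCX_j^\circ$. Apply Lemma~\ref{lem:protocol} again, now with $z^r=x^r$. Take $\Psi^r=\Psi$, and $\Psi^s=p^{-1}\sum_jb_j^sCX_j^\circ$ for $s\ne r$.

The vectors $\E[CX_j^\circ\mid z]$ are independent and centered. So $\E|\E[\Psi\mid z]|^2=\cO(N10^{-n})$ by Jensen's inequality and \eqref{eq:bloch}. For $s\ne r$, \eqref{eq:indep} and \eqref{eq:bloch} give
\[
\E\big|\E[\Psi^s-\Psi\mid\cG]\big|^2\le\E\Big|\sum_j\eta_j^s\,\E[CX_j^\circ\mid\cG_{\{r,s\}}]\Big|^2=\cO(nN10^{-n}).
\]
Summing over $s$ proves \eqref{eq:m}.

\medskip\noindent\emph{Step 7: the second bound in \eqref{eq:two}.}
Let $R_{ij}^s=\prod_{s'<s}y_{ij}^{s'}\prod_{s'>s}\gamma_{ij}^{s'}$. Telescoping in \eqref{eq:k} gives
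\begin{equation}\label{eq:row}
\sum_{j\ne i}k_{ij}=\ip{A_i}m-\ip{A_i}{CA_i^\circ}+\sum_{s\ne r}\sum_{j\ne i}\delta_{ij}^sR_{ij}^s .
\end{equation}
Since $|m|\le N$, Steps 4 and 6 handle the first two terms:
\[
\E\sum_i\ip{A_i}m^2\le\E\big[\Lambda|m|^2\big]=\cO(n^2V),\qquad
\E\sum_i\ip{A_i}{CA_i^\circ}^2\le\E\Big[\Lambda\sum_j|CA_j|^2\Big]=\cO(V).
\]
For the last term, fix $i$ and $s\ne r$, and put
\[
U=\sum_{j\ne i}R_{ij}^sx_j^s,\qquad\widehat U=\frac1p\sum_{j\ne i}R_{ij}^sz_j^s .
\]
Then
\[
\sum_{j\ne i}\delta_{ij}^sR_{ij}^s=\tfrac3{10}\,\E\big[x_i^s\cdot(U-\E[U\mid\cG])\bigm|\cG\big].
\]
The vector $\widehat U$ is $\cG$-measurable, so its mean squared distance to $U$ is at least that of $\E[U\mid\cG]$. Moreover, $b^s$ is independent of $x^s$ and the coefficients $R_{ij}^s$ jointly. Therefore
\[
\E\Big(\sum_{j\ne i}\delta_{ij}^sR_{ij}^s\Big)^2\le\E|\widehat U-U|^2=\E\Big|\sum_{j\ne i}\eta_j^sR_{ij}^sx_j^s\Big|^2\le18n\sum_{j\ne i}\E(R_{ij}^s)^2 .
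\]
By \eqref{eq:hybrid}, the sum of this over $i$ is $\cO(nV)$. Cauchy--Schwarz over $s$ shows that the last term of \eqref{eq:row} contributes $\cO(n^3V)$. This proves \eqref{eq:two}, and with it the proposition.
\end{proof}

\subsection{Lower bound for batches}

When $\epsilon$ is a constant, the hard states $\rho_{2\alpha}$ may be entangled, and the laboratories may be unable to implement $\cN_\alpha$. This is one reason for the restriction on $\epsilon$ in Theorem~\ref{thm:locc}. We will see that these states are still PPT with high probability. For batch protocols this is enough, because PPT states obey a version of \eqref{eq:bloch}.

\begin{lem}\label{lem:ppt}
Every PPT state $\omega$ of $n$ qubits satisfies $\sum_Pc_P^2(\tr\omega P)^2\le10^{-n}$.
\end{lem}

\begin{proof}
For $U\subseteq[n]$, let $L_U=\sum_{\supp P=U}(\tr\omega P)^2$. For $S\subseteq[n]$, let $\omega_S$ be $\omega^{\Gamma_S}$ conjugated by $\sigma_2$ on each qubit of $S$. Then $\omega_S\ge0$ and $\tr\omega_SP=(-1)^{|S\cap\supp P|}\tr\omega P$. Hence
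\[
q(S):=\tr(\omega\,\omega_S)=2^{-n}\sum_U(-1)^{|S\cap U|}L_U\ge0 .
\]
Fourier inversion gives $L_U=\sum_S(-1)^{|S\cap U|}q(S)\le\sum_Sq(S)=L_\emptyset=1$. So the sum in the lemma is at most $100^{-n}\sum_U9^{|U|}=10^{-n}$.
\end{proof}

\begin{prop}\label{prop:batch}
The acceptance function of every $t$-batch protocol on $N$ copies satisfies
\[
|\cL f(0)|\le\sqrt{2Nt\cdot0.28^n}+4N\sqrt{t\cdot10^{-n}} .
\]
\end{prop}

\begin{proof}
Run the protocol on $I/d$, adding empty batches so that the number of batches is fixed. Let $t_\ell$ be the size of batch $\ell$, and let $\omega_\ell$ be its observed POVM element divided by its trace. Write $\E_\ell$ for expectation given the earlier batches. Then $\omega_\ell$ is a PPT state, $\E_\ell\,\omega_\ell=I/d^{t_\ell}$, and
\[
f(\alpha)=\E\Big[\mathbf 1_{\rm Yes}\prod_\ell\tr\big(\omega_\ell(I+H_\alpha)^{\otimes t_\ell}\big)\Big].
\]
With $i,j$ ranging over the copies in batch $\ell$, define
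\[
(v_\ell)_P=\sum_i\tr(\omega_\ell P_i)\quad(P\ne I),\qquad u_\ell=\sum_{i\ne j}\sum_{P\ne I}c_P\tr(\omega_\ell P_iP_j),\qquad M_\ell=\sum_{k\le\ell}Cv_k ,
\]
and set $(v_\ell)_I=0$. The product rule gives
\begin{equation}\label{eq:batch}
\cL f(0)=\E\Big[\mathbf 1_{\rm Yes}\Big(\sum_\ell u_\ell+2\sum_\ell\ip{M_{\ell-1}}{v_\ell}\Big)\Big].
\end{equation}
Both $u_\ell$ and $v_\ell$ are martingale differences. Every Hermitian $Q$ determined by the earlier batches satisfies $\E_\ell(\tr\omega_\ell Q)^2\le\tr Q^2/d^{t_\ell}$. Orthogonality of Pauli operators then gives
\[
\E_\ell\,u_\ell^2\le2t_\ell^2\cdot0.28^n,\qquad\E_\ell\ip{M_{\ell-1}}{v_\ell}^2\le t_\ell|M_{\ell-1}|^2 .
\]
As $\sum_\ell t_\ell^2\le Nt$, the first sum in \eqref{eq:batch} has second moment at most $2Nt\cdot0.28^n$.

Each single-copy marginal of $\omega_\ell$ is PPT, so Lemma~\ref{lem:ppt} gives $|Cv_\ell|\le t_\ell10^{-n/2}$. By Doob's $L^2$ inequality,
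\[
\E\Big(\sum_\ell\ip{M_{\ell-1}}{v_\ell}\Big)^2\le N\,\E\max_\ell|M_\ell|^2\le4N\sum_\ell\E|Cv_\ell|^2\le4N^2t\cdot10^{-n}.
\]
The proposition follows from \eqref{eq:batch} and Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Let $\nu(\alpha)=\max_{S\subseteq[n]}\|H_\alpha^{\Gamma_S}\|$. If $\nu(\alpha)\le\frac12$, then $\rho_{2\alpha}$ is a PPT state, and each map
\[
\Gamma_S\circ\cN_\alpha\circ\Gamma_S:\ \xi\mapsto\tfrac12\xi+\tfrac12\tr(\xi)\,\rho_{2\alpha}^{\Gamma_S}
\]
is completely positive. So the adjoint of any tensor power of $\cN_\alpha$ sends PPT operators to PPT operators. Thus $f_\alpha$ is the acceptance function of a $t$-batch protocol.

Partial transposition only changes the signs of some Pauli operators. Hence each $G^{\Gamma_S}$ has the same law as the matrix $G$ in \eqref{eq:G}. Fact~\ref{fact:free} applies with $v^2=d\max_Pc_P=0.6^n$, and gives $\E\|G^{\Gamma_S}\|=\cO(1)$. Also, $\|G^{\Gamma_S}\|$ is a $v$-Lipschitz function of the Gaussian vector $(g_P)$. Gaussian concentration gives
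\[
\E\max_S\|G^{\Gamma_S}\|\le\cO(1)+v\sqrt{2n\ln2}=\cO(1).
\]
The process $\nu(\beta(u))$ is a nonnegative submartingale. By Doob's maximal inequality,
\[
\Pr\Big[\max_{u\le T}\nu(\beta(u))\ge\tfrac12\Big]\le2\,\E\,\nu(\beta(T))=\cO(\epsilon),
\]
which is at most $\frac1{20}$ if $\epsilon_0$ is small enough. Lemma~\ref{lem:reduction} and Proposition~\ref{prop:batch} now give
\[
N=\Omega\Big(\min\Big\{\frac{10^{n/2}}{\sqrt t\,\epsilon^2},\ \frac{(25/7)^n}{t\,\epsilon^4}\Big\}\Big).
\]
Since $\frac{25}7\sqrt{4/5}>\sqrt{10}$, the first term is the smaller one whenever $t\le(5/4)^n$.
\end{proof}

\end{document}
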